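# Sharp Limits of Pairwise Orientation in Linear Non-Gaussian Polytrees

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a linear non-Gaussian polytree model, the direction of an edge is identified by the joint law of its endpoints. Tramontano, Monod and Drton (2022) turned this fact into fast algorithms based on bivariate cumulants. We determine the worst-case cost of this approach when edge correlations stay away from 0 and 1, and the $p$ errors are log-concave with non-Gaussianity at least $\kappa$. For $\kappa$ below an absolute constant, the required cumulant order is $\Theta(p/\kappa^2)$, and the best rule that orients each edge from its endpoints needs $\exp(\Theta(p/\kappa^2))$ samples. The same hard instances are learnable from $O(\kappa^{-2}\log p)$ samples by inspecting triples. We also find the order of the number of edges lost below these thresholds. The lower bounds come from $m$ skewed random variables whose normalized sum is within $\exp(-cm/\kappa^2)$ of a Gaussian, which is optimal.

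## 1 Introduction

Linear non-Gaussian acyclic models (LiNGAMs) allow a causal graph to be recovered from observational data (Shimizu et al., 2006). For polytrees the task looks especially simple. The Chow–Liu algorithm finds the skeleton, and since no edge is confounded, every adjacent pair is itself a bivariate LiNGAM. Any bivariate test of direction, such as those of Dodge and Rousson (2001) or Hyvärinen and Smith (2013), can therefore be applied edge by edge.

Tramontano, Monod and Drton (2022), henceforth TMD, do this with a rank condition on cumulants up to order $K$. Their Algorithm 1 applies the condition to every edge and performs best in their experiments. Their Algorithms 2 and 3 combine it with tests for colliders. They prove correctness for generic parameters, and consistency with $\mathrm{polylog}(p)$ samples when the errors are log-concave and certain minors have norm greater than $\delta$ on every edge. This last assumption concerns sums of errors. We ask what can be guaranteed when the errors themselves are known to be far from Gaussian.

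Existing optimality results leave this open. Lou et al. (2021) and Wang et al. (2024) treat Gaussian polytrees. Oh et al. (2025) obtain a rate logarithmic in $p$ for sparse LiNGAMs with a multivariate method. Jin (2026) finds the bivariate minimax rate in terms of the non-Gaussianity of the two disturbances, but in a polytree those disturbances are again sums. Wang and Drton (2020) note that tests of order $K$ fail if individual errors have Gaussian moments up to that order. In our examples, every error has a third moment bounded away from zero.

We show that cancellation between such errors can persist to an order linear in $p$, and no further. At order $K$, the worst-case fraction of undecidable edges is of order $\min\{1,1/(\kappa^2K)\}$. With $n$ samples, the minimax fraction of edges misoriented by a pairwise rule is of order $\min\{1,1/(\kappa^2\log n)\}$, whether or not the rule uses cumulants. These rates hold until $K$, respectively $\log n$, reaches order $p/\kappa^2$.

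The underlying question is the stability of Cramér's theorem, which says that independent summands of a Gaussian variable are Gaussian. For two summands of comparable variance, Sapogov (1959) proved that an error $\epsilon$ in the sum allows an error $O(1/\sqrt{\log(1/\epsilon)})$ in the summands. Maloshevskii (1968) showed that this is sharp. Our main new ingredient is an example with the optimal dependence on the number of summands. The matching converse adapts Sapogov's method.

Section 2 fixes the model. Section 3 contains the cancellation theorem and the population results, and Section 4 treats finite samples. Section 5 lists open questions. Proofs are in Appendix A, and the algorithms for the upper bounds are in Appendix B.

## 2 Linear Non-Gaussian Polytree Models

### 2.1 Structural Equations

A polytree $G$ is a directed graph on $[p]$ whose skeleton is a tree. We consider
$$X_j=\sum_{i\in\mathrm{pa}(j)}\lambda_{ij}X_i+\varepsilon_j,\qquad j\in[p],$$
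with nonzero coefficients and independent centered errors of positive variance.

The two *inputs* of an edge $e:i\to j$ are
$$Y_{e,i}=X_i,\qquad Y_{e,j}=X_j-\lambda_{ij}X_i .$$
For an endpoint $v$ of $e$, let $W_{e,v}$ consist of $v$ and its ancestors in $G-e$. Then $Y_{e,v}$ is a linear combination, with nonzero coefficients, of the errors indexed by $W_{e,v}$. The two sets are disjoint, so the inputs are independent.

### 2.2 Cumulants and Non-Gaussianity

Throughout, $Z$ is standard normal, and $d_{\rm TV}$ and $d_{\rm Kol}$ are the total variation and Kolmogorov distances. For $Y$ with variance $\sigma^2$ and cumulants $\mathrm{cum}_k(Y)$, put
$$\nu(Y)=\sup_{k\ge3}\left(\frac{6\,|\mathrm{cum}_k(Y/\sigma)|}{k!}\right)^{1/(k-2)}.$$
Up to normalization, this is the reciprocal of the parameter in the Statulevičius condition (Saulis and Statulevičius, 1991). The term $k=3$ is the absolute skewness. For log-concave $Y$, we have $\nu(Y)=0$ only if $Y$ is Gaussian.

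Fix $0<\rho_{\min}\le1/3$ and $3/4\le\rho_{\max}<1$. The letters $c,C$ denote positive constants that depend at most on these two numbers and may change between occurrences.

**Definition 2.1.** For $\kappa\in(0,1]$, let $\mathcal P(p,\kappa)$ be the class of polytree models on $[p]$ whose errors are log-concave with $\nu(\varepsilon_v)\ge\kappa$, and whose absolute edge correlations lie in $[\rho_{\min},\rho_{\max}]$.

Our upper bounds for pairwise orientation hold on this whole class. Our lower bounds use only graphs of degree at most four and errors of absolute skewness at least $\kappa$.

### 2.3 The Rank Condition

Let $c^k_r$ be the joint cumulant of $r$ copies of $X_i$ and $k-r$ copies of $X_j$. The matrix $A^{i\to j,K}$ has columns $(c^k_r,c^k_{r-1})^\top$ for $2\le r\le k\le K$. If $i\to j$ is an edge, then $A^{i\to j,K}$ has rank one, while $A^{j\to i,K}$ generically has rank two (TMD, Theorem 3.5). We call the edge *$K$-undecidable* if both matrices have rank one.

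**Lemma 2.2.** An edge is $K$-undecidable if and only if both of its inputs have vanishing cumulants of orders $3,\dots,K$.

## 3 Limits of Orientation from Moments

### 3.1 Cancellation in Sums of Errors

A normalized sum of $m$ identically distributed skewed variables has skewness of order $m^{-1/2}$. When the laws may differ, the sum can be exponentially close to Gaussian.

**Theorem 3.1.** There is an absolute constant $\kappa_0\in(0,1]$ with the following property. For every even $m\ge2$ and every $\kappa\in(0,\kappa_0]$, there exist an integer $N\ge\max\{4,\kappa_0^2m/\kappa^2\}$ and independent log-concave variables $\xi_1,\dots,\xi_m$ with
$$\mathbb E\xi_l=0,\qquad \mathbb E\xi_l^2=1,\qquad|\mathbb E\xi_l^3|\ge\kappa,$$
such that $S=m^{-1/2}\sum_l\xi_l$ satisfies
$$\mathrm{cum}_k(S)=0\quad(3\le k<6N),\qquad d_{\rm TV}(S,Z)\le5^{-N}.$$

The proof splits $1+w^{2N}$ into its $N$ real quadratic factors. For a suitable function $w=w(z)$, each factor times $e^{z^2/2}$ is the moment generating function of a log-concave law.

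Both conclusions are optimal, even if the summands may have unequal variances.

**Theorem 3.2.** Let $Y_1,\dots,Y_m$ be independent, centered and log-concave, with positive variances $\sigma_l^2$ summing to one. Put $S=\sum_lY_l$, and suppose that
$$L:=\min\Big\{1,\sum_l\sigma_l^3\nu(Y_l)\Big\}>0.$$
For an absolute constant $C_1$:

1. if $\mathrm{cum}_k(S)=0$ for $3\le k\le K$, then $K\le C_1/L^2$;
2. $d_{\rm Kol}(S,Z)\ge\exp(-C_1/L^2)$.

Moreover, if $\nu(Y_l)\ge\kappa$ for all $l$, where $\kappa\le1$, then $1/L^2\le m/\kappa^2$.

When non-Gaussianity is measured by $d_{\rm Kol}$, the bound of Chistyakov and Golinskii (see Bobkov et al., 2016, Theorem 2.3) gives an exponent $m/\kappa^2$ times a squared logarithm. Theorem 3.2 avoids this logarithm in our setting by treating all summands together.

### 3.2 Counting Undecidable Edges

By Theorem 3.2, cancellation to a high order requires many errors on both sides of an edge. For real $m>0$, call $e$ *$m$-deep* if $|W_{e,v}|\ge m$ for both endpoints $v$. Although different edges can share ancestors, few edges are deep.

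**Lemma 3.3.** A polytree on $p$ vertices has at most $2p/m$ edges that are $m$-deep.

The following example attains this count up to a constant.

**Example 3.4.** Define a directed tree $B_s$ on $s$ vertices recursively. The tree $B_0$ is empty. The parents of the root of $B_s$ are the roots of disjoint copies of $B_{\lceil(s-1)/2\rceil}$ and $B_{\lfloor(s-1)/2\rfloor}$.

Let $m$ be even with $2\le m\le p/2$, and let $g=\lfloor p/m\rfloor$. Take $g$ copies of $B_m$, with roots $v_1,\dots,v_g$. On the vertices of each copy, place an independent copy of $\xi_1,\dots,\xi_m$ from Theorem 3.1. Each non-root variable is the sum of its parents and its own $\xi$.

Let $S_l$ be $m^{-1/2}$ times the corresponding sum at $v_l$. Then $S_1,\dots,S_g$ are independent copies of $S$. Join the roots by the alternating path $v_1\to v_2\leftarrow v_3\to\cdots$. If $v_l$ has $d_l\le2$ parents on this path, set
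$$X_{v_l}=\frac12\sum_{k:\,v_k\to v_l}X_{v_k}+\sqrt{1-d_l/4}\;S_l .$$
The remaining $p-gm$ vertices form a directed path leaving a source of the first copy. Each equals $(X_{\rm parent}+\xi)/\sqrt2$, with a fresh copy $\xi$ of $\xi_1$.

Call this model $P^+$. Define $P^-$ in the same way, with all $g-1$ edges between roots reversed.

**Lemma 3.5.** The models $P^\pm$ belong to $\mathcal P(p,\kappa)$ and have the same skeleton. In both, every edge between roots is $K$-undecidable for all $K<6N$. The laws of its endpoints under $P^+$ and $P^-$ are within $6\cdot5^{-N}$ in total variation.

Already for $m=2$, the tests with $K=3$ and $K=4$ leave $\lfloor p/2\rfloor-1$ edges undecided. Optimizing over $m$ gives our first main result.

**Theorem 3.6.** Let $U(p,\kappa,K)$ be the largest number of $K$-undecidable edges in a model from $\mathcal P(p,\kappa)$, where $K\ge3$.

1. We have $U(p,\kappa,K)\le Cp/(\kappa^2K)$. In particular, $U=0$ if $K>Cp/\kappa^2$.
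2. If $p\ge4$, $\kappa\le\kappa_0$ and $K\le cp/\kappa^2$, then
$$U(p,\kappa,K)\ge cp\min\Big\{1,\frac1{\kappa^2K}\Big\}.$$

This separates the three population algorithms of TMD, all of which are correct for generic parameters.

**Corollary 3.7.** Let $p\ge4$ and $\kappa\le\kappa_0$. For Algorithms 1 and 2 of TMD, the least $K$ that ensures correctness throughout $\mathcal P(p,\kappa)$, for every listing of the edges, is $\Theta(p/\kappa^2)$. For their Algorithm 3, which orients colliders first, any $K>C_1/\kappa^2$ suffices.

Some restriction on the skewness is necessary in these examples. A standardized variable satisfies Pearson's inequality $\mathrm{cum}_4\ge\mathrm{cum}_3^2-2$. Hence, if every error has absolute skewness above $\sqrt2$, the fourth cumulants are all positive and no edge is $4$-undecidable. Fourth cumulants also have a common sign within the gamma family and within the uniform family. Cancellation at order four therefore cannot occur in TMD's experiments with either family.

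## 4 Limits of Orientation from Data

We now observe $n\ge2$ independent copies of $X$ and are given the true skeleton. A *pairwise rule* assigns a possibly randomized test of direction to each edge $\{i,j\}$. The test may depend on the skeleton, the edge and $\kappa$, but it sees only columns $i$ and $j$ of the data. The sample version of TMD's Algorithm 1 is such a rule.

### 4.1 The Minimax Rate for Pairwise Rules

For the upper bound we compare the dependence between regressor and residual in the two directions. For standardized $X_i,X_j$ with correlation $\rho$, put
$$U=X_i,\qquad V=\frac{X_j-\rho X_i}{\sqrt{1-\rho^2}},$$
$$D_{i\to j}(T)=\sup_{|x|,|y|\le T}\big|\mathbb Ee^{\mathrm i(xU+yV)}-\mathbb Ee^{\mathrm ixU}\,\mathbb Ee^{\mathrm iyV}\big|.$$

**Lemma 4.1.** Let $e:i\to j$ be an edge of a model in $\mathcal P(p,\kappa)$. Let $d_e$ be the larger of the Kolmogorov distances from its standardized inputs to $Z$. Then $D_{i\to j}(T)=0$ and $D_{j\to i}(T)\ge c\,d_e^{21}$ for all $T\ge8/d_e$.

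This is a stability estimate of Kac–Bernstein type; see Mahvari and Kramer (2022) for related results. Any fixed exponent would serve, so we have not optimized it.

**Theorem 4.2.**

1. On every model in $\mathcal P(p,\kappa)$, the pairwise Algorithm B.1 misorients at most $Cp/(\kappa^2\log n)$ edges in expectation. If $\log n\ge Cp/\kappa^2$, it recovers $G$ with probability at least $1-n^{-1/9}$.
2. Let $p\ge4$, $\kappa\le\kappa_0$ and $\log n\le cp/\kappa^2$. Every pairwise rule, with output $\hat G$, satisfies
$$\sup_{P\in\mathcal P(p,\kappa)}\mathbb E_P[\text{number of misoriented edges}]\ge cp\min\Big\{1,\frac1{\kappa^2\log n}\Big\},$$
$$\sup_{P\in\mathcal P(p,\kappa)}P(\hat G\ne G)\ge\frac14 .$$

Thus exact recovery by a pairwise rule takes $\exp(\Theta(p/\kappa^2))$ samples. After standardization, Example 3.4 meets the assumptions of TMD's Theorem 4.7 on log-concavity, moments and correlations. Their remaining assumption, the gap $\delta$, therefore cannot be replaced by the assumption that every error has absolute skewness at least $\kappa_0$. No other bivariate statistic would allow this replacement either.

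### 4.2 Beyond Pairwise Rules

One might try to reconcile the bivariate information from different edges. If a single edge may have correlation of order $p^{-1/2}$, then even the collection of all edge marginals is almost uninformative about its direction.

**Proposition 4.3.** Let $m,\kappa,N$ be as in Theorem 3.1. There are two polytree models on $2m$ vertices whose graphs differ only in the direction of one edge, with the following properties.

1. All errors are log-concave with absolute skewness at least $\kappa/3$.
2. The reversed edge has correlation $(m+1)^{-1/2}$. All other edge correlations lie in $[1/3,3/4]$.
3. For every edge, the two laws of its endpoints have the same cumulants of order below $6N$ and are within $4\cdot5^{-N}$ in total variation.

Correlations between nonadjacent vertices do remove the obstruction. The next statement is included for comparison. It is TMD's collider-first approach with standard median-of-means estimates.

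**Proposition 4.4.** Consider a model in $\mathcal P(p,\kappa)$ whose errors have absolute skewness at least $\kappa$, and let $\alpha\in(0,1/2]$. If $n\ge C\kappa^{-2}\log(p/\alpha)$, then Algorithm B.2 recovers $G$, including its skeleton, with probability at least $1-\alpha$.

For fixed $\kappa\le\kappa_0$, restricting attention to the endpoints of each edge thus raises the sample complexity on these models from $O(\log p)$ to $e^{\Theta(p)}$.

## 5 Conclusion

We have determined the cumulant order and the logarithm of the sample size needed for pairwise orientation, up to constants. These are worst-case results, and they are compatible with the good performance of pairwise orientation on randomly drawn parameters. They show that orienting colliders first gives a uniform guarantee that no pairwise rule can match. Two questions remain.

*What if every vertex receives a fixed share of fresh noise?* Suppose that $\mathrm{var}(\varepsilon_v)\ge\tau\,\mathrm{var}(X_v)$ for all $v$. Theorem 3.2 then shows that order $O(\tau^{-3}\kappa^{-2})$ suffices, independently of $p$. Example 3.4 satisfies this condition with $\tau=1/(2m)$, so order $\tau^{-1}\kappa^{-2}$ is necessary for small $\tau$ and large $p$. We do not know the exact dependence on $\tau$.

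*How skewed can cancelling errors be?* We have not optimized $\kappa_0$. The critical skewness for cancellation of linear order lies between $\kappa_0$ and $\sqrt2$.

## Appendix A. Lemmas and Proofs

We use four standard facts.

- **(F1)** Linear combinations of independent log-concave variables are log-concave. A log-concave variable has log-concave distribution and survival functions (Prékopa's theorem).
- **(F2)** There is an absolute $C_0\ge1$ such that $\|Y\|_q\le C_0(q/r)\|Y\|_r$ for log-concave $Y$ and $q\ge r\ge1$ (Brazitikos et al., 2014, Theorem 2.4.6).
- **(F3)** If $f(z)=\sum_{k\ge1}a_kz^k$ is analytic with $\operatorname{Re}f\le A$ on $|z|<R$, then $|a_k|\le2A/R^k$ (Borel–Carathéodory).
- **(F4)** If $Y$ is centered with characteristic function $\psi_Y$, then for $T>0$ (Feller, 1971, §XVI.3),
$$d_{\rm Kol}(Y,Z)\le\frac1\pi\int_{-T}^T\frac{|\psi_Y(t)-e^{-t^2/2}|}{|t|}\,dt+\frac4T.$$

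### A.1 Section 2

**Proof of Lemma 2.2.** Rescaling the variables multiplies rows and columns by nonzero constants. We may therefore assume unit variances and write $X_j=\rho X_i+Y_{e,j}$, with $0<|\rho|<1$. The joint cumulant of $r$ copies of $X_j$ and $k-r$ copies of $X_i$ equals
$$\rho^r\mathrm{cum}_k(X_i)+\mathbf 1_{\{r=k\}}\mathrm{cum}_k(Y_{e,j}).$$
The first column of $A^{j\to i,K}$ is $(1,\rho)^\top$. Its minor with the column indexed by $(r,k)$, where $k\ge3$, is
$$\mu^k_r=\rho^{r-1}(1-\rho^2)\,\mathrm{cum}_k(X_i)-\mathbf 1_{\{r=k\}}\,\rho\,\mathrm{cum}_k(Y_{e,j}).\tag{A.1}$$
The rank is one exactly when all these minors vanish. Taking first $r=2$ and then $r=k$ shows that this forces both cumulants to vanish. The converse is immediate. ∎

### A.2 Section 3

**Proof of Theorem 3.1.**

*Step 1: a family of log-concave densities.* Let $\varphi_v$ be the centered normal density with variance $v$. Put $h_1=-\varphi_{3/4}'''$ and $h_2=\varphi_{1/2}^{(6)}$. Integration by parts gives
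$$\int e^{zx}h_1(x)\,dx=z^3e^{3z^2/8},\qquad\int e^{zx}h_2(x)\,dx=z^6e^{z^2/4}.$$
The ratios $h_1/\varphi_1$ and $h_2/\varphi_1$ are polynomials times $e^{-x^2/6}$ and $e^{-x^2/2}$, respectively. They and their derivatives are therefore bounded. Fix an absolute $\eta\in(0,1/4]$ so small that
$$u_\theta=\frac{2\eta\cos\theta\;h_1+\eta^2h_2}{\varphi_1}$$
satisfies $|u_\theta|\le1/5$ and $|u_\theta''|\le1/5$ for all $\theta$.

The function $f_\theta=\varphi_1(1+u_\theta)$ is positive, and
$$(\log f_\theta)''=-1+\frac{u_\theta''}{1+u_\theta}-\Big(\frac{u_\theta'}{1+u_\theta}\Big)^2\le-\frac34 .$$
With $w=\eta z^3e^{-z^2/8}$, we have
$$\int e^{zx}f_\theta(x)\,dx=e^{z^2/2}\,(1+2w\cos\theta+w^2).\tag{A.2}$$
Expanding at $z=0$ shows that $f_\theta$ is a log-concave probability density with mean $0$, variance $1$ and third cumulant $12\eta\cos\theta$.

*Step 2: cancellation.* Put $\kappa_0=4\eta$, $q=\lfloor(\kappa_0/\kappa)^2\rfloor$ and $N=2qm$. Then $N$ is a positive multiple of four and $N\ge\kappa_0^2m/\kappa^2$.

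For $j\in[N]$, let $\theta_j=(2j-1)\pi/(2N)$, and let the $\zeta_j$ be independent with densities $f_{\theta_j}$. The numbers $-e^{\pm\mathrm i\theta_j}$ are the $2N$ roots of $1+w^{2N}$. By (A.2),
$$\mathbb E\exp\Big(z\sum_j\zeta_j\Big)=e^{Nz^2/2}(1+w^{2N})=e^{Nz^2/2}+\big(\eta^2z^6e^{z^2/4}\big)^N.$$
Since $w^{2N}=O(z^{6N})$, the cumulants of orders $3,\dots,6N-1$ vanish.

By uniqueness of Fourier transforms, $\sum_j\zeta_j$ has density $\varphi_N+(\eta^2h_2)^{*N}$. The bound on $u_{\pi/2}$ gives $\|\eta^2h_2\|_1\le1/5$, so the second term has $L^1$ norm at most $5^{-N}$. Thus $S=N^{-1/2}\sum_j\zeta_j$ has both required properties.

*Step 3: grouping.* For $j\le N/4$, pair $\theta_j$ with $\theta_{N/2+1-j}=\pi/2-\theta_j$. The cosines in such a pair sum to $\cos\theta_j+\sin\theta_j\ge1$. Reflecting by $\theta\mapsto\pi-\theta$ pairs the remaining angles, with cosine sums at most $-1$.

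There are $qm/2$ pairs of each sign. Divide them into $m$ groups, each containing $q$ pairs of the same sign. Let $\xi_l$ be $(2q)^{-1/2}$ times the sum of the $\zeta_j$ in group $l$. These variables are independent, standardized and log-concave by (F1), and $m^{-1/2}\sum_l\xi_l=S$. Finally,
$$|\mathbb E\xi_l^3|\ge\frac{12\eta q}{(2q)^{3/2}}\ge\frac{\kappa_0}{\sqrt q}\ge\kappa.\qquad∎$$

**Lemma A.1.** In the setting of Theorem 3.2, let $M(z)=\mathbb Ee^{zS}$ and $R\ge1$. Suppose that $\mathbb Ee^{R|S|}<\infty$ and that $|M(z)-e^{z^2/2}|<e^{-R^2/2}$ for all complex $|z|\le R$. Then $L\le36/R$.

*Proof.* On the disc, $|e^{z^2/2}|\ge e^{-R^2/2}$, so $M$ has no zeros there. Neither does any factor $M_l(z)=\mathbb Ee^{zY_l}$. Hence $\log M_l$ has an analytic branch on $|z|<R$ that vanishes at $0$.

Put $A_l=\log M_l(R)+\log M_l(-R)$. Both terms are nonnegative by Jensen's inequality. By convexity,
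$$\log|M_l(z)|\le\log M_l(\operatorname{Re}z)\le A_l\qquad(|z|\le R).$$
Since $M(\pm R)\le2e^{R^2/2}$, we also have $\sum_lA_l\le R^2+2\log2\le3R^2$.

Let $b_l=12A_l/(\sigma_lR)^2$. By (F3), for every $k\ge2$,
$$\frac{6\,|\mathrm{cum}_k(Y_l/\sigma_l)|}{k!}\le\frac{b_l}{(\sigma_lR)^{k-2}}.$$
The case $k=2$ gives $b_l\ge3$. The cases $k\ge3$ then give $\nu(Y_l)\le b_l/(\sigma_lR)$. Therefore
$$\sum_l\sigma_l^3\nu(Y_l)\le\frac{12}{R^3}\sum_lA_l\le\frac{36}R.\qquad∎$$

**Proof of Theorem 3.2.** The sum $S$ is log-concave by (F1).

*Part 1.* Let $r\ge2$ be the largest even integer not exceeding $K$. The moments of $S$ and $Z$ agree up to order $r$, so $\|S\|_r=\|Z\|_r\le\sqrt r$. Put $R=\sqrt r/(e^2C_0)$. For $q>r$, (F2) and $q!\ge(q/e)^q$ give
$$\frac{R^q\,\mathbb E|S|^q}{q!}\le\Big(\frac{eC_0R}{\sqrt r}\Big)^q=e^{-q},$$
and the same holds for $Z$. Hence $\mathbb Ee^{R|S|}<\infty$, and for $|z|\le R$,
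$$|M(z)-e^{z^2/2}|\le2\sum_{q>r}e^{-q}\le2e^{-r}<e^{-R^2/2}.$$
If $R\ge1$, Lemma A.1 yields $R\le36/L$. If $R<1$, this inequality holds because $L\le1$. Thus $K\le r+1\le(36e^2C_0/L)^2+1$.

*Part 2.* Put $x=289/L$, and suppose that $d_{\rm Kol}(S,Z)\le e^{-x^2/2}$. Then $\mathbb P(S>0)\ge1/4$ and $\mathbb P(S>x)\le2e^{-x^2/2}$. Log-concavity of the survival function gives, for $y\ge x$,
$$\mathbb P(S>y)\le\big(8e^{-x^2/2}\big)^{y/x}\le e^{-3xy/8}.$$
The same bound holds for the left tail of $S$ and for both tails of $Z$.

Take $R=x/8$. Then $\mathbb Ee^{R|S|}<\infty$, and for $|z|\le R$,
$$M(z)-e^{z^2/2}=z\int e^{zy}\big(\mathbb P(S>y)-\mathbb P(Z>y)\big)\,dy .$$
Splitting the integral at $|y|=x$ bounds its modulus by
$$R\Big(2x\,e^{x^2/8-x^2/2}+2\int_x^\infty e^{-xy/4}\,dy\Big)=\frac{x^2}4e^{-3x^2/8}+e^{-x^2/4}\le2e^{-x^2/4}<e^{-R^2/2}.$$
Lemma A.1 now gives $L\le288/x<L$, a contradiction.

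The final assertion follows from the power mean inequality $\sum_l\sigma_l^3\ge m^{-1/2}$. ∎

**Proof of Lemma 3.3.** Suppose there are $h\ge1$ deep edges. Deleting them leaves $h+1$ components, each incident to a deleted edge.

Let $Q$ be a component with fewer than $m$ vertices, and let $e$ be a deleted edge with endpoint $v\in Q$. Some vertex of $W_{e,v}$ lies outside $Q$. Its directed path to $v$ avoids $e$, so it enters $Q$ through a deleted edge $e'\ne e$. Applying the same argument to $e'$ gives a deleted edge $e''\ne e'$ that also points into $Q$.

Thus every component with fewer than $m$ vertices contains the heads of at least two deleted edges. There are at most $h/2$ such components and at most $p/m$ others. Hence $h+1\le h/2+p/m$. ∎

**Proof of Lemma 3.5.** Every error is a positive multiple of a copy of some $\xi_l$, so the conditions on the errors hold.

In the recursion defining $B_s$, each nonempty subtree has size $s'\in[s/4,s/2]$. An edge within a copy therefore has squared correlation $s'/s\in[1/4,1/2]$, multiplied by $1-d_l/4\in[1/2,1]$ if its head is the root $v_l$. Edges between roots have squared correlation $1/4$, and the remaining edges have $1/2$. All these values lie in $[1/8,1/2]\subset[\rho_{\min}^2,\rho_{\max}^2]$.

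The inputs of an edge between roots are linear combinations of $S_1,\dots,S_g$. By Lemma 2.2 and Theorem 3.1, the edge is $K$-undecidable for $K<6N$.

Because the path alternates, the two endpoints are linear functions of at most three of the $S_l$ in total. Replacing these by independent standard normals changes the law of the pair by at most $3\cdot5^{-N}$. In both models, the result is bivariate normal with unit variances and correlation $1/2$. The triangle inequality completes the proof. ∎

Both lower bounds use the following choice of $m$.

**Lemma A.2.** Let $p\ge4$, $\kappa\le\kappa_0$ and $0<x\le\kappa_0^2p/(4\kappa^2)$. In Example 3.4, one can choose $m$ so that $N\ge x$ and $g-1\ge cp\min\{1,1/(\kappa^2x)\}$.

*Proof.* Let $m$ be the least positive even integer with $m\ge\kappa^2x/\kappa_0^2$. The even integer $2\lfloor p/4\rfloor$ lies in $[p/4,p/2]$, so $m\le p/2$. Theorem 3.1 gives $N\ge x$. Since $g\ge2$,
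$$g-1\ge\frac{g+1}3\ge\frac p{3m}\ge\frac p{3(2+\kappa^2x/\kappa_0^2)}.\qquad∎$$

**Proof of Theorem 3.6.** By Lemma 2.2 and Theorem 3.2, each input of a $K$-undecidable edge involves at least $\kappa^2K/C_1$ errors. The edge is therefore $(\kappa^2K/C_1)$-deep, and Lemma 3.3 gives part 1. Part 2 follows from Lemma 3.5 and Lemma A.2 with $x=K$. ∎

**Proof of Corollary 3.7.** The population collider tests are always correct (TMD, Proposition 3.6). Each algorithm is therefore correct whenever it applies the rank condition to no undecidable edge. Theorem 3.6 gives the upper bound for Algorithms 1 and 2.

For the lower bound, use Lemma A.2 with $x=K$, and list an edge between roots first. Both algorithms orient it by the rank condition, which returns the same answer under $P^+$ and $P^-$. One of these answers is wrong.

Algorithm 3 applies the rank condition only to edges $i\to j$ that belong to no collider $i\to j\leftarrow l$. For such an edge, $Y_{e,j}=\varepsilon_j$. Now apply Lemma 2.2 and Theorem 3.2 with one summand. ∎

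### A.3 Section 4

**Proof of Lemma 4.1.** We use contraction in a Fourier metric, in the manner of Gabetta et al. (1995). The variables $U,V$ are the standardized inputs. They are independent, so $D_{i\to j}=0$.

Put $s=\sqrt{1-\rho^2}$. The regressor and residual in the reverse direction are
$$U'=\rho U+sV,\qquad V'=sU-\rho V.$$
Conversely, $U=\rho U'+sV'$ and $V=sU'-\rho V'$. All four variables are standardized and have bounded third absolute moments by (F1) and (F2).

By monotonicity it suffices to take $T=8/d_e$. Write $D=D_{j\to i}(T)$ and
$$\Delta(x,y)=\mathbb Ee^{\mathrm i(xU'+yV')}-\psi_{U'}(x)\psi_{V'}(y).$$
The joint law of $(U',V')$ and the product of its marginals have the same moments up to order two. Taylor's theorem therefore gives, for $x^2+y^2=t^2\le T^2$,
$$|\Delta(x,y)|\le\min\{D,C|t|^3\}\le CD^{1/6}|t|^{5/2}.\tag{A.3}$$

Define
$$a=\max_{Y\in\{U,V\}}\ \sup_{0<|t|\le T}\frac{|\psi_Y(t)-e^{-t^2/2}|}{|t|^{5/2}},$$
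and define $a'$ likewise for $U',V'$. Both are finite by Taylor's theorem. The bounds on $|\rho|$ give $\beta:=|\rho|^{5/2}+s^{5/2}\le1-c$.

We have $\psi_{U'}(t)=\psi_U(\rho t)\psi_V(st)$, and similarly for $V'$. The function $e^{-t^2/2}$ factors in the same way, and all factors have modulus at most one. Hence $a'\le\beta a$. In the other direction,
$$\psi_U(t)=\psi_{U'}(\rho t)\psi_{V'}(st)+\Delta(\rho t,st),$$
$$\psi_V(t)=\psi_{U'}(st)\psi_{V'}(-\rho t)+\Delta(st,-\rho t).$$
By (A.3), $a\le\beta a'+CD^{1/6}$. Combining the two inequalities gives $a\le CD^{1/6}$.

Finally, (F4) gives $d_e\le aT^{5/2}+d_e/2$. Thus $a\ge cd_e^{7/2}$, and so $D\ge cd_e^{21}$. ∎

**Proof of Theorem 4.2.**

*Part 1.* After enlarging $C$, we may assume that $n$ exceeds a large constant. Put $m=\kappa^2\log n/(168C_1)$ and $T=n^{1/8}$.

Consider an edge $e:i\to j$ that is not $m$-deep. One of its inputs involves fewer than $m$ errors, so Theorem 3.2 gives $d_e\ge n^{-1/168}$. Then $T\ge8/d_e$, and Lemma 4.1 yields
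$$D_{j\to i}(T)\ge cn^{-1/8}.\tag{A.4}$$

Algorithm B.1 is invariant under positive rescaling of the variables, so assume unit variances. Let $\psi$ and $\hat\psi$ be the true and empirical characteristic functions of $(X_i,X_j)$, and put $H=\hat\psi-\psi$. Since $H(0,0)=0$,
$$H(x,y)=\int_0^x\partial_1H(u,0)\,du+\int_0^y\partial_2H(0,v)\,dv+\int_0^x\!\!\int_0^y\partial_1\partial_2H(u,v)\,dv\,du .$$
At each point, each derivative is an average of $n$ independent centered terms with bounded second moment, by (F2). Consequently, for $T'\ge1$,
$$\mathbb E\sup_{[-T',T']^2}|H|\le CT'^2/\sqrt n.\tag{A.5}$$

Let $\Sigma$ and $\hat\Sigma$ be the true and empirical second-moment matrices of the pair. By Chebyshev's inequality, the event $F=\{\|\hat\Sigma-\Sigma\|\le n^{-3/8}\}$ fails with probability at most $Cn^{-1/4}$.

For either direction, let $\Gamma$ be the matrix that maps $(X_i,X_j)$ to the standardized regressor and residual, and let $\hat\Gamma$ be its empirical version. The matrix $\Gamma$ is a smooth function of $\Sigma$, whose eigenvalues lie in $[1-\rho_{\max},2]$. On $F$, therefore, $\|\hat\Gamma\|\le C$ and $\|\hat\Gamma-\Gamma\|\le Cn^{-3/8}$. As $\psi$ is $\sqrt2$-Lipschitz, on $F$ we obtain
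$$\sup_{u\in[-T,T]^2}|\hat\psi(\hat\Gamma^\top u)-\psi(\Gamma^\top u)|\le E_n:=\sup_{[-CT,CT]^2}|H|+CTn^{-3/8}.$$
By (A.5), $\mathbb EE_n\le Cn^{-1/4}$.

On $F$, each of the two statistics $\hat D$ is within $3E_n$ of its population value. By (A.4), a mistake then requires $6E_n\ge cn^{-1/8}$. Markov's inequality shows that $e$ is misoriented with probability at most $Cn^{-1/8}$.

By Lemma 3.3, the expected number of mistakes is at most
$$\frac{2p}m+Cpn^{-1/8}\le\frac{Cp}{\kappa^2\log n}.$$
If $\log n$ exceeds a sufficiently large multiple of $p/\kappa^2$, then $m>p$ and no edge is $m$-deep. The probability of any mistake is then at most $Cpn^{-1/8}\le n^{-1/9}$.

*Part 2.* Apply Lemma A.2 with $x=3\log n$. Since $n\ge2$, we have $5^N\ge n^{3\log5}\ge12n$. By Lemma 3.5, the data seen by the test of an edge between roots have laws under $P^+$ and $P^-$ that are within $6n5^{-N}\le1/2$ in total variation.

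The two models share a skeleton, so the rule uses the same test in both, while the correct directions are opposite. The two error probabilities therefore sum to at least $1/2$. This proves the bound $1/4$. Summing over the $g-1$ edges shows that one of the two models has at least $(g-1)/4$ expected mistakes, and Lemma A.2 gives the stated bound. ∎

**Proof of Proposition 4.3.** Take two copies of $B_m$ as in Example 3.4, with roots $a,b$ and normalized sums $S_a,S_b$. Let $Z$ be independent of both. In the first model, set
$$X_a=\frac{\sqrt m\,S_a+Z}{\sqrt{m+1}},\qquad X_b=\frac{\sqrt m\,S_b+X_a}{\sqrt{m+1}}.$$
In the second, exchange the roles of $a$ and $b$.

The error at the tail of the edge between roots is a multiple of $\xi+Z$, where $\xi$ is the variable placed there. It is log-concave, with absolute skewness at least $2^{-3/2}\kappa\ge\kappa/3$. The correlations are computed as in Lemma 3.5, with the factor $m/(m+1)$ in place of $1-d_l/4$.

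It remains to compare the edge marginals.

- For an edge that meets neither root, they are identical.
- For an edge $u\to a$ within a copy, the pair is $\big(X_u,(\sqrt mS_a+H)/\sqrt{m+1}\big)$, with $H$ independent of that copy. In the first model $H=Z$. In the second, $H=(\sqrt mS_b+Z)/\sqrt{m+1}$. These two laws of $H$ have the same cumulants below order $6N$ and are within $5^{-N}$. Edges $u\to b$ are symmetric.
- For the edge between roots, replacing $S_a,S_b$ by standard normals gives the same bivariate normal law in both models. This replacement preserves cumulants below order $6N$ and changes each law by at most $2\cdot5^{-N}$. ∎

**Proof of Proposition 4.4.** The algorithm is invariant under positive rescaling, so assume unit variances. There are $O(p^2)$ monomials to estimate, each of bounded variance by (F2). Apply Chebyshev's inequality within blocks, Hoeffding's inequality across blocks, and a union bound. With probability at least $1-\alpha$, every estimated correlation and standardized third moment then has error at most $t=C\sqrt{\log(p/\alpha)/n}$. By assumption, $t$ is at most a sufficiently small multiple of $\kappa$.

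On this event the Chow–Liu tree is correct, because $t<\rho_{\min}(1-\rho_{\max})/2$ (TMD, Lemma 4.2). For a path $i-j-l$, the correlation of $X_i$ and $X_l$ is zero at a collider, and otherwise has absolute value at least $\rho_{\min}^2$. Hence all colliders are identified correctly.

Each remaining edge $e:i\to j$ has $Y_{e,j}=\varepsilon_j$. Its minors in the true direction vanish. In the reverse direction, (A.1) gives
$$|\mu^3_3-\rho\mu^3_2|=|\rho\,\mathrm{cum}_3(\varepsilon_j)|\ge|\rho|(1-\rho^2)^{3/2}\kappa\ge c\kappa.$$
All minors are estimated within $Ct$, so the true direction is selected. ∎

## Appendix B. Sample Algorithms

**Algorithm B.1 (pairwise).** For each edge $\{i,j\}$ of the skeleton:

1. Compute the empirical second-moment matrix of $(X_i,X_j)$.
2. Use it to form the standardized regressor and residual in both directions.
3. Compute $\hat D_{i\to j}(n^{1/8})$ and $\hat D_{j\to i}(n^{1/8})$, replacing expectations by sample averages.
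4. Output the direction with the smaller value.

**Algorithm B.2 (colliders first).**

1. Split the sample into $\lceil C\log(p/\alpha)\rceil$ blocks of equal size, discarding any remainder. Estimate each $\mathbb E[X_i^aX_j^b]$ with $a+b\in\{2,3\}$ by the median of its block averages. Standardize using the estimated variances.
2. Compute the maximum spanning tree for the absolute estimated correlations.
3. For each path $i-j-l$ with $|\hat\rho_{il}|<\rho_{\min}^2/2$, orient $i\to j\leftarrow l$.
4. For each remaining edge, estimate the minors of $A^{i\to j,3}$ and $A^{j\to i,3}$ that involve the first column. Output the direction whose vector of minors has the smaller norm.

## References

Bobkov, S. G., Chistyakov, G. P. and Götze, F. (2016). Regularized distributions and entropic stability of Cramér's characterization of the normal law. *Stochastic Process. Appl.* 126, 3865–3887. arXiv:1504.02961.

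Brazitikos, S., Giannopoulos, A., Valettas, P. and Vritsiou, B.-H. (2014). *Geometry of Isotropic Convex Bodies*. American Mathematical Society.

Dodge, Y. and Rousson, V. (2001). On asymmetric properties of the correlation coefficient in the regression setting. *Amer. Statist.* 55, 51–54.

Feller, W. (1971). *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed. Wiley.

Gabetta, E., Toscani, G. and Wennberg, B. (1995). Metrics for probability distributions and the trend to equilibrium for solutions of the Boltzmann equation. *J. Stat. Phys.* 81, 901–934.

Hyvärinen, A. and Smith, S. M. (2013). Pairwise likelihood ratios for estimation of non-Gaussian structural equation models. *J. Mach. Learn. Res.* 14, 111–152.

Jin, J. (2026). How many samples are needed to determine causal direction? Sharp minimax bounds for bivariate LiNGAM. arXiv:2608.15840.

Lou, X., Hu, Y. and Li, X. (2021). Learning linear polytree structural equation models. arXiv:2107.10955.

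Mahvari, M. M. and Kramer, G. (2022). Stability of Bernstein's theorem and soft doubling for vector Gaussian channels. arXiv:2212.04484.

Maloshevskii, S. G. (1968). Unimprovability of the result due to N. A. Sapogov in the stability problem of Cramér's theorem. *Theory Probab. Appl.* 13, 494–496.

Oh, S., Han, S. and Park, G. (2025). Optimal estimation of linear non-Gaussian structure equation models. *AISTATS*, PMLR 258, 748–756.

Sapogov, N. A. (1959). On independent terms of a sum of random variables which is distributed almost normally. *Vestnik Leningrad. Univ.* 14, 78–105.

Saulis, L. and Statulevičius, V. A. (1991). *Limit Theorems for Large Deviations*. Kluwer.

Shimizu, S., Hoyer, P. O., Hyvärinen, A. and Kerminen, A. (2006). A linear non-Gaussian acyclic model for causal discovery. *J. Mach. Learn. Res.* 7, 2003–2030.

Tramontano, D., Monod, A. and Drton, M. (2022). Learning linear non-Gaussian polytree models. *UAI*. arXiv:2208.06701.

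Wang, Y., Gao, M., Tai, W. M., Aragam, B. and Bhattacharyya, A. (2024). Optimal estimation of Gaussian (poly)trees. arXiv:2402.06380.

Wang, Y. S. and Drton, M. (2020). High-dimensional causal discovery under non-Gaussianity. *Biometrika* 107, 41–59.
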